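# Minimax Rates for Constrained Max-Min Reinforcement Learning with Nonlinear Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-min multi-objective reinforcement learning (MORL) is usually analyzed with known dynamics, and with fairness and constraints imposed on expected returns. We study the learning problem when objectives and constraints are arbitrary Lipschitz functions of the *realized* return vector. This covers fairness within each episode and smoothed joint chance constraints. Consider $S$ states, $N$ state-action pairs, effective horizon $H$, and $K$ objectives with normalized returns. For the expected worst-case return, we show that the minimax number of simulator queries is
$$\widetilde\Theta\!\left(\frac{NH}{\varepsilon^2}\,\kappa\right),\qquad \kappa=\min\{S,H,\log (eK)\}.$$
This is the scalar-reward rate times a factor at most logarithmic in $K$, although an optimal policy must react to $K$ accumulated rewards. Without a simulator, we obtain regret $\widetilde O(\sqrt{N\kappa P}+SN)$ over $P$ episodes, with an optimal leading term. The sample bounds extend to constrained max-min problems with $M$ nonlinear criteria, at the cost of a factor $\log(eM)$.

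## 1 Introduction

A controller often serves many parties at once: the lanes of an intersection, the zones of a building, the queues of a server. MORL gives each party its own reward and combines the returns through a scalarization function (Roijers et al., 2013; Hayes et al., 2022). The minimum is a natural choice when the goal is fairness. Park et al. (2026) added constraints to this criterion and proved convergence of a dual method, given accurate value functions and exact policy evaluation. Their discussion of limitations raises two further needs: many objectives, and constraints on rare failures.

Rare failures point to a weakness of criteria based on expected returns. A traffic light that starves one randomly chosen lane each day is fair in expectation and unfair every day. To exclude it, one must maximize $\mathbb E[\min_k R_k]$ in place of $\min_k\mathbb E[R_k]$, where $R$ is the realized return vector. Criteria of the form $\mathbb E[f(R)]$ are called *expected scalarized return* (ESR) criteria.

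Under ESR the best action depends on the whole vector of rewards accumulated so far. The standard remedy appends this vector to the state, so the state space grows exponentially with the number of objectives (Peng et al., 2025). The usual statistical arguments then lose a polynomial factor. A union bound over accumulated rewards costs $K$, a union bound over trajectories costs $H$, and estimating every transition row in full costs $S$. How much of this loss is real?

We show that exactly $\min\{S,H,\log K\}$ of it is real, up to logarithms of the other parameters. The contributions are:

- **Learning with a simulator.** A multilevel algorithm learns any Lipschitz criterion from $\widetilde O(NH\kappa/\varepsilon^2)$ queries, at every accuracy (Theorem 3.4).
- **Online learning.** Value iteration with a count-based bonus has regret $\widetilde O(\sqrt{N\kappa P}+SN)$, even if an adversary reweights the criteria before each episode (Theorem 3.5).
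- **Constraints.** Both algorithms yield solutions of the full constrained max-min problem, which contains the unregularized problem of Park et al. (2026) (Theorem 3.6).
- **A matching lower bound.** The factor $\kappa$ is necessary already for $\mathbb E[\min_kR_k]$ without constraints (Theorem 3.7).

## 2 Background

A multi-objective MDP is a tuple $\langle\mathcal S,\mathcal A,T,\mu_0,r,\gamma\rangle$ with finite state and action sets, transition kernel $T$, initial distribution $\mu_0$, reward $r:\mathcal S\times\mathcal A\to[-1,1]^D$, and discount $\gamma\in(0,1)$. The $D$ coordinates include both objectives and costs. Only $T$ is unknown. Put $S=|\mathcal S|$, $N=|\mathcal S||\mathcal A|$ and $H=1/(1-\gamma)$, and assume $|\mathcal A|\ge2$. The normalized return is the random vector
$$R=(1-\gamma)\sum_{t\ge0}\gamma^t r(s_t,a_t)\in[-1,1]^D .$$
Policies may be randomized and history dependent.

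A *simulator* returns an independent draw from $T(\cdot|s,a)$ for any queried pair. In our normalization, the minimax rate for one scalar reward is $\widetilde\Theta(NH/\varepsilon^2)$ queries (Azar et al., 2013; Li et al., 2020). An *online* learner can only run episodes that start from $\mu_0$.

We write $T_{sa}v$ and $\operatorname{Var}_{sa}(v)$ for the mean and variance of $v(s')$ under $s'\sim T(\cdot|s,a)$, and $\Delta^M$ for the probability simplex. All norms are sup norms. The notation $\widetilde O$ hides powers of logarithms of $N$, $H$, $1/\varepsilon$, $1/\delta$ and the number of episodes. **It hides no dependence on $D$ or on the number of criteria.**

## 3 Constrained Max-Min MORL with Nonlinear Criteria

### 3.1 Theoretical Foundation

Let $\phi_1,\dots,\phi_M:[-1,1]^D\to[-1,1]$ be known 1-Lipschitz functions, called *criteria*, with $M\le 2^N$. They need not be concave or monotone. With $J_i(\pi)=\mathbb E_\pi[\phi_i(R)]$ and thresholds $C^{(i)}\in[-1,1]$, the problem is
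$$\mathrm{OPT}=\sup_\pi\ \min_{1\le i\le I}J_i(\pi)\qquad\text{s.t.}\qquad J_i(\pi)\ge C^{(i)}\quad(I<i\le M).\tag{1}$$
We assume that it is feasible. An *$\varepsilon$-solution* is a policy whose objective is at least $\mathrm{OPT}-\varepsilon$ and which violates no constraint by more than $\varepsilon$.

Three cases show the scope of (1).

- Coordinate maps $\phi_i(x)=x_i$ give the problem of Park et al. (2026) without its entropy term.
- The criterion $\phi_1(x)=\min_{k\le K}x_k$ gives max-min fairness within each episode.
- For a safe set $\mathcal C$ and a margin $\eta\in(0,1]$, take $\phi(x)=(\eta-\operatorname{dist}(x,\mathcal C))_+$ with threshold $\eta(1-\alpha)$. Every policy with $\Pr(R\in\mathcal C)\ge1-\alpha$ satisfies this constraint. Every $\varepsilon\eta$-solution has $\Pr(\operatorname{dist}(R,\mathcal C)\le\eta)\ge1-\alpha-\varepsilon$.

Our bounds are stated in terms of
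$$\Gamma=\log(eM)\cdot\min\{H,\log(eD)\},\qquad \kappa=\min\{S,\Gamma\}.$$
We will reduce (1) to weighted criteria $f_w=\sum_iw_i\phi_i$ with $w\in\Delta^M$. The main idea is to write $f_w(R)$ as a sum of terms whose sizes shrink as the memory they require grows.

**Clocks.** A *clock* starts silent. After each action, a silent clock rings with probability $1-\gamma$, independently of everything else. It then stores the current pair $(s_t,a_t)$ forever. Policies may observe what the clocks have done so far. The stored pairs still summarize the return.

**Proposition 3.1.** *Let $\hat R$ be the average of $r$ over the pairs eventually stored by $m$ clocks. For every policy and every $u>0$,*
$$\Pr(\|\hat R-R\|>u)\le 3D\exp(-mu^2/192).$$
(Proof: See Appendix A.)

**Levels.** Fix $\varepsilon\in(0,1/2]$ and set
$$\ell=\lceil\log_2(1/\varepsilon)\rceil,\qquad t_*=\lceil2H\log(4H/\varepsilon)\rceil,\qquad \theta=\frac{10^{-6}\varepsilon}{\ell+1}.$$
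For $k=0,\dots,\ell$, set
$$\sigma_k=2^{-k},\qquad \lambda_k=4^k\theta,\qquad m_k=4^k\lceil6912\log(6D/\varepsilon^2)\rceil,\qquad \bar m_k=\min\{m_k,t_*\}.$$
Then $\varepsilon/2<\sigma_\ell\le\varepsilon$ and $\lambda_k\le1/(2\sigma_k)$. Let $\bar R$ be the part of $R$ earned at times $t<t_*$. The choice of $t_*$ and the inequality $x\le e^{x/2}$ give
$$\|\bar R-R\|\le\gamma^{t_*}\le\varepsilon^2/16,\qquad t_*\gamma^{t_*}\le\varepsilon.\tag{2}$$

Each level $k$ has a *memory* $z$ and an estimate $\hat R_k$ of the return.

- If $m_k<t_*$, the memory is the content of the first $m_k$ clocks, and $\hat R_k$ is the estimate from these clocks.
- If $m_k\ge t_*$, the memory holds the clocks used by levels of the first kind, together with the list of pairs visited so far, cut off at length $t_*$. Here $\hat R_k=\bar R$.

The memory of a level determines those of all lower levels. It evolves by a known kernel $q_k(z'|z,s,a)$, independently of the next state.

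The *rank* $j(z)$ is the number of silent clocks in $z$, except that a memory whose list has length $t<t_*$ has rank $2t_*-t$. Put $\gamma_j=\gamma^j$ for $j<t_*$ and $\gamma_j=0$ otherwise. Whatever action is taken, a memory of rank $j\ge1$ stays unchanged with probability $\gamma_j$ and otherwise moves to a lower rank. A memory of rank $0$ is final and determines $\hat R_0,\dots,\hat R_k$. The mean holding times $h_j=1/(1-\gamma_j)$ satisfy $h_j\le\min\{H,1+H/j\}$, so
$$\sum_{j=1}^{2t_*}h_j=\widetilde O(H).\tag{3}$$

**Proposition 3.2.** *For every $w\in\Delta^M$ there are functions $F_0,\dots,F_\ell$, where $F_k$ depends only on the final memory of level $k$, such that:*

1. *$|F_k|\le\sigma_k$ everywhere.*
2. *The sum $F=\sum_kF_k$ satisfies $\mathbb E_\pi|F-f_w(R)|\le4\varepsilon$ for every policy.*
3. *As $w$ varies, $(F_0,\dots,F_k)$ stays in a set of size $\exp(4^k\widetilde O(\Gamma))$ that does not depend on $T$.*

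(Proof: See Appendix B.)

**A multilevel Bellman recursion.** Suppose we are given a kernel $\hat T^{k,j}$ for each level $k$ and rank $j$. Define
$$(\hat{\mathcal T}_kW)(z,s,a)=\sum_{z'}q_k(z'|z,s,a)\,\hat T^{k,j(z')}_{sa}W(z',\cdot).$$
Let $\mathcal T_k$ be the same operator with the true kernel. Start from $G_{-1}=0$. At rank $0$, set $W_k(z,s)=F_k(z)$ and $G_k=0$. This value does not depend on $s$, so no kernel is needed at rank $0$. At positive rank, set
$$\begin{aligned}
W_k(z,s)&=\max_a\big\{-G_{k-1}(z,s,a)+(\hat{\mathcal T}_kW_k)(z,s,a)\big\},\\
G_k(z,s,a)&=G_{k-1}(z,s,a)+W_k(z,s)-(\hat{\mathcal T}_kW_k)(z,s,a).
\end{aligned}\tag{4}$$
Thus level $k$ computes a correction $W_k$ to the value, and treats the action gaps $G_{k-1}$ of the previous level as costs.

Let $\xi_k=(\mathcal T_k-\hat{\mathcal T}_k)W_k$ be the one-step error. Let $\mathsf V_k(z,s,a)$ be the variance of $W_k(z',s')$ after one true transition. Write $\Sigma_\pi[\psi]=\mathbb E_\pi\sum_{t\ge0}\psi(z_t,s_t,a_t)$, with the expectation taken in the true MDP.

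**Proposition 3.3.** *The recursion (4) has a unique solution, and it satisfies $|W_k|\le\sigma_k$ and $\min_aG_k(z,s,a)=0$. With $\hat V=\sum_k\mathbb E\,W_k(z_0,s_0)$, every policy obeys*
$$\mathbb E_\pi F=\hat V-\Sigma_\pi[G_\ell]+\sum_k\Sigma_\pi[\xi_k].\tag{5}$$
*Moreover, if*
$$\Sigma_\pi[|\xi_k|]\le\lambda_k\Sigma_\pi[\mathsf V_k]+\theta\qquad\text{for all }k,\tag{6}$$
*then*
$$\sum_k\big(\lambda_k\Sigma_\pi[\mathsf V_k]+\theta\big)\le10^{-4}\big(\varepsilon+\Sigma_\pi[G_\ell]\big).\tag{7}$$
(Proof: See Appendix C.)

These propositions explain the rate. A union bound at level $k$ costs about $4^k\Gamma$. By (7), the total variance of level $k$ along a good policy is about $4^{-k}$. The two factors cancel, so every level has the same statistical cost.

### 3.2 Algorithms and Sample Complexity Analysis

Let $\operatorname{gap}_w(\pi)=\sup_{\pi'}\mathbb E_{\pi'}f_w(R)-\mathbb E_\pi f_w(R)$. The parameters $B=\widetilde O(\kappa/\varepsilon^2)$ and $\beta=\widetilde O(\kappa/\varepsilon+S)$ below are fixed in the proofs.

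> **Algorithm 1: Multilevel value iteration with a simulator**
>
> 1. If $\Gamma\le S$: for every $k\le\ell$ and $1\le j\le2t_*$, draw $\lceil Bh_j\rceil$ fresh samples per pair, and let $\hat T^{k,j}$ be their empirical kernel.
> 2. If $\Gamma>S$: draw $\lceil BH\rceil$ samples per pair, and use their empirical kernel for all $(k,j)$.
> 3. Given $w$, form $F_0,\dots,F_\ell$ and solve (4).
> 4. Return the policy $\pi_w$ that maintains the level-$\ell$ memory and plays an action with $G_\ell=0$.

**Theorem 3.4.** *For all $\varepsilon,\delta\in(0,1/2]$, Algorithm 1 makes $\widetilde O(NH\kappa/\varepsilon^2)$ queries. With probability at least $1-\delta$, we have $\operatorname{gap}_w(\pi_w)\le10\varepsilon$ for all $w\in\Delta^M$ simultaneously.* (Proof: See Appendix D.)

The online algorithm is simpler. Clocks and levels appear only in its analysis. Write $y_t=(s_0,a_0,\dots,s_t)$ for a history within an episode.

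> **Algorithm 2: Online value iteration with a count bonus**
>
> For episodes $p=1,\dots,P$:
>
> 1. Receive $w_p\in\Delta^M$. Let $\nu(s,a)$ be the visit counts and $\hat T$ the empirical kernel of all earlier episodes.
> 2. Set $U(y_{t_*})=f_{w_p}(\bar R)$. For $t<t_*$, with the convention $\beta/0=\infty$, set
> $$U(y_t)=\min\Big\{2,\ \max_a\Big[\frac{\beta}{\nu(s_t,a)}+\hat T_{s_ta}U(y_t,a,\cdot)\Big]\Big\}.$$
> 3. For $t_*$ steps, run the policy $\pi_p$ that plays a maximizing action. Its later actions are arbitrary and need not be executed.

**Theorem 3.5.** *Let each $w_p$ depend arbitrarily on the earlier episodes. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\sum_{p=1}^P\operatorname{gap}_{w_p}(\pi_p)\le O(\varepsilon P)+\widetilde O\!\left(\frac{N\kappa}{\varepsilon}+SN\right).$$
*For $\varepsilon=\min\{1/2,\sqrt{N\kappa/P}\}$, the right side is $\widetilde O(\sqrt{N\kappa P}+SN)$.* (Proof: See Appendix E.)

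To solve (1), we update the weights of objectives and constraints jointly, in the spirit of Park et al. (2026). Criteria that perform poorly gain weight. We use multiplicative updates driven by single episodes, inside a bisection on the optimal value.

**Theorem 3.6.** *For all $\varepsilon,\delta\in(0,1/2]$, an $\varepsilon$-solution of (1) can be found with probability at least $1-\delta$ from either*
$$\widetilde O\!\left(\frac{NH\kappa}{\varepsilon^2}\right)\ \text{simulator queries}\qquad\text{or}\qquad\widetilde O\!\left(\frac{N\kappa}{\varepsilon^2}+\frac{SN}{\varepsilon}\right)\ \text{online episodes of length }\widetilde O(H).$$
(Proof: See Appendix F.)

No Slater condition is needed. If some policy meets all constraints with slack $\zeta\ge\varepsilon$, one can also obtain exact feasibility by raising each threshold by $\varepsilon$. Mixing in that policy with probability $\varepsilon/\zeta$ shows that this lowers OPT by at most $2\varepsilon/\zeta$.

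### 3.3 Lower Bound

Take $M=1$, $D=K$ and $\phi_1(x)=\min_kx_k$, so that $\kappa=\min\{S,H,\log(eK)\}$.

**Theorem 3.7.** *There are absolute constants $c,C>0$ with the following property. Suppose that $\kappa\ge C\log N$ and $\varepsilon\le c/\log N$. Consider a learner that makes at most $n$ simulator queries, possibly adaptively. If on every instance it returns an $\varepsilon$-optimal policy for $\mathbb E[\min_kR_k]$ with probability at least $3/4$, then*
$$n\ge c\,\frac{NH\kappa}{\varepsilon^2}.$$
(Proof: See Appendix G.)

This matches Theorem 3.4, including both points at which $\log K$ saturates. In the remaining range $\kappa<C\log N$, the upper bound is already the scalar rate up to logarithms.

An online learner with regret at most $\varepsilon P$ yields an $\varepsilon$-optimal mixture of its policies from $Pt_*$ transitions. So for $\kappa\ge C\log N$ and $P\ge CN\kappa\log^2N$, the leading term $\sqrt{N\kappa P}$ of Theorem 3.5 is also optimal up to logarithms.

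## 4 Related Work

**Max-min and constrained MORL.** Park et al. (2024, 2026) and Byeon et al. (2025) optimize the minimum of expected returns. Vaswani et al. (2022) show that one linear constraint, with small violations allowed, can be learned at the scalar rate. These criteria depend only on the expected occupancy measure, so stationary policies suffice. That property fails for (1).

**Nonlinear criteria.** Fan et al. (2023) and Peng et al. (2025) study ESR welfare. The latter give an approximation algorithm that is exponential in the number of objectives, and a learner based on $E^3$. Mutti et al. (2022) bound the regret of the related single-trial problem under linear realizability. For a scalar return, Wang et al. (2023) prove near-minimax regret for CVaR, and Chávez and Li (2026) study sample complexity through state augmentation. Lu and Yi (2026) study learning under chance constraints. To our knowledge, the minimax rate for nonlinear functions of a vector return was not known.

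**Many linear preferences.** Wu et al. (2021) bound the regret under adversarial linear preferences in finite-horizon MDPs, with a factor $\sqrt{\min\{D,S\}}$. In the discounted setting, Theorem 3.5 has a factor at most $\log(eD)$ for this special case.

The closest work is Wang (2026). It shows that serving all *linear* preferences from one simulator dataset costs a factor $\min\{S,\log(eD)\}$. It also identifies a normalization problem in a lower bound of Wu et al. Its analysis chains optimal-value increments over covers of the reward hull, and balances their entropy against their Bellman variance. Proposition 3.3 uses the same balance. Here, however, the object to be covered includes the accumulated return, which moves during an episode and is steered by the policy. The clocks, the recursion (4), and the use of one batch per rank address this difficulty. The online result and the saturation at $H$ have no counterpart there.

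**Techniques.** Random samples of adaptive streams are known to remain representative (Ben-Eliezer and Yogev, 2020), and Proposition 3.1 is a discounted version of this fact. The recursion draws on multilevel Monte Carlo (Giles, 2008) and variance-reduced value iteration (Sidford et al., 2018). Lemma D.1(c) uses the absorbing-state argument of Agarwal et al. (2020). Bonuses proportional to $1/\nu$, and approximate optimism, come from Lee and Oh (2025). Our regret bound has the form of the scalar bound of Zhang et al. (2021), who also control episodes through doubling of counts. We also use Maurey's sampling argument, Dudley's chaining and Assouad's method.

## 5 Conclusion

Enforcing max-min fairness within each episode multiplies the sample complexity of reinforcement learning by $\min\{S,H,\log K\}$, up to logarithms of the other parameters. The upper bound holds for every Lipschitz criterion, extends to many nonlinear constraints, and holds to leading order without a simulator. The exponentially large augmented state space is therefore not a statistical obstacle. Appendix H lists what remains open.

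## A Proof of Clock Concentration

In all appendices, $\mathbb E_t$ and $\operatorname{Var}_t$ condition on the trajectory up to and including $a_t$, and on the behavior of the clocks at earlier steps.

Fix one coordinate, and let $r_t$, $R$ and $\hat R$ refer to it. By a union bound, it suffices to prove the bound $3e^{-mu^2/192}$. This is trivial unless $u\le2$ and $mu^2\ge64$, so assume both.

Let $\tau_i$ be the step at which clock $i$ rings. Let $n_t=\#\{i:\tau_i\ge t\}$, which is binomial with parameters $(m,\gamma^t)$. Then $m|\hat R-R|\le|X|+Y$, where
$$X=\sum_tr_t\big(n_t-n_{t+1}-(1-\gamma)n_t\big),\qquad Y=(1-\gamma)\sum_t|n_t-m\gamma^t|.$$

*The term $Y$.* We have $\mathbb EY\le(1-\gamma)\sum_t\sqrt{m\gamma^t}\le2\sqrt m\le mu/4$. Replacing $\tau_i$ by an independent copy $\tau_i'$ changes $Y$ by at most $(1-\gamma)\max\{\tau_i,\tau_i'\}$. Also, $(1-\gamma)\tau_i$ is stochastically dominated by a standard exponential variable.

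Reveal the $\tau_i$ one at a time. By Jensen's inequality and symmetry, each martingale increment of $Y$ has conditional moment generating function at most
$$\mathbb E\cosh\big(\lambda(1-\gamma)\max\{\tau_i,\tau_i'\}\big)\le1+\frac{2\lambda^2}{1-\lambda^2}\le e^{3\lambda^2}\qquad(|\lambda|\le1/2).$$
Taking $\lambda=u/24$ gives $\Pr(Y>mu/2)\le e^{-mu^2/192}$.

*The term $X$.* Given the past, $r_t$ is fixed and $n_t-n_{t+1}$ is binomial with parameters $(n_t,1-\gamma)$. Use $e^x\le1+x+x^2$ for $|x|\le1$. For $|\lambda|\le1$, the $t$-th summand of $X$ then has conditional moment generating function at most $\exp(\lambda^2(1-\gamma)n_t)$. The resulting supermartingale and Fatou's lemma give
$$\mathbb E\exp\Big(\lambda X-\lambda^2(1-\gamma)\sum_tn_t\Big)\le1.$$
If $Y\le mu/2$, then $(1-\gamma)\sum_tn_t\le m+Y\le2m$. Taking $\lambda=\pm u/8$ gives $\Pr(|X|>mu/2,\ Y\le mu/2)\le2e^{-mu^2/32}$. Adding the two bounds proves Proposition 3.1. ∎

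## B Proof of the Multilevel Decomposition

*Step 1: nets for the estimates.* Let $\mathcal R$ be the finite set of possible values of $\hat R_0,\dots,\hat R_\ell$. For each integer $i\ge0$, we claim that $\mathcal R$ has a $2^{-i}$-net in $[-1,1]^D$ of size at most $(N+1)^{4^i\bar m_0}$.

If $m_0\ge t_*$, every estimate equals $\bar R$, so $|\mathcal R|\le N^{t_*}$ and the claim holds. Otherwise $\bar m_0=m_0$. Each $x\in\mathcal R$ is a convex combination of $0$ and the $N$ reward vectors. Average $4^im_0$ independent draws from this combination. By Hoeffding's inequality, the average is farther than $2^{-i}$ from $x$ with probability at most $2De^{-m_0/2}<1$. The set of all such averages is therefore a net.

*Step 2: sparse weights.* Let $\tilde f$ be the average of $d$ criteria drawn independently from $w$, and put $Z=\tilde f-f_w$. For $x\in\mathcal R$, let $x^i$ be a nearest point of the $i$-th net. Since $Z$ is 2-Lipschitz,
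$$|Z(x)|\le|Z(x^0)|+\sum_{i=1}^{k+5}|Z(x^i)-Z(x^{i-1})|+\sigma_k/16.$$
The $i$-th term is the absolute value of an average of $d$ independent centered variables of size $O(2^{-i})$. As $x$ varies, it ranges over at most $(N+1)^{2\cdot4^i\bar m_0}$ such averages. The maximal inequality for sub-Gaussian variables gives
$$\mathbb E\max_{x\in\mathcal R}|Z(x)|\le O\Big((k+6)\sqrt{\bar m_0\log(N+1)/d}\Big)+\sigma_k/16.$$
Hence there is $d_k=4^k\widetilde O(\bar m_0)$, independent of $w$, such that some average $f_k$ of $d_k$ criteria has $|f_k-f_w|\le\sigma_k/6$ on $\mathcal R$.

*Step 3: clipping.* Let $F_0=f_0(\hat R_0)$. For $k\ge1$, let $F_k$ be $f_k(\hat R_k)-f_{k-1}(\hat R_{k-1})$ clipped to $[-\sigma_k,\sigma_k]$. Claim 1 is immediate. Claim 3 follows because there are at most $M^{d_0+\dots+d_k}$ tuples $(f_0,\dots,f_k)$, and $\bar m_0=\widetilde O(\min\{H,\log(eD)\})$.

By Proposition 3.1 and (2), each event $\|\hat R_k-R\|>\sigma_k/6$ has probability at most $\varepsilon^2/2$. Since $\ell+1\le2/\varepsilon$, with probability at least $1-\varepsilon$ none of them occurs. In that case $|f_k(\hat R_k)-f_w(R)|\le\sigma_k/3$ for all $k$. Consecutive terms then differ by at most $\sigma_k$, so no clipping takes place and $|F-f_w(R)|\le\sigma_\ell/3$. In all cases $|F-f_w(R)|\le3$. This proves Claim 2, and with it Proposition 3.2. ∎

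## C Proof of the Variance Bound

*Existence.* Use induction on the level and, within a level, on the rank. Fix $z$ of rank $j\ge1$. For $v=W_k(z,\cdot)$, equation (4) reads
$$v(s)=\max_a\{c(s,a)+\gamma_j\hat T^{k,j}_{sa}v\},\tag{8}$$
where
$$c(s,a)=-G_{k-1}(z,s,a)+\sum_{z'\ne z}q_k(z'|z,s,a)\,\hat T^{k,j(z')}_{sa}W_k(z',\cdot).$$
The function $c$ involves only lower levels and lower ranks. By induction, $\min_aG_{k-1}=0$ and the sum has absolute value at most $(1-\gamma_j)\sigma_k$. Hence
$$|\max_ac(s,a)|\le(1-\gamma_j)\sigma_k.\tag{9}$$
The right side of (8) is thus a contraction that preserves the ball of radius $\sigma_k$. This gives existence, uniqueness and $|W_k|\le\sigma_k$. The identity $\min_aG_k=0$ follows from (4).

*Drift.* Fix a policy, and put $\omega_t=W_k(z_t,s_t)$. By (4),
$$\eta_t:=\mathbb E_t\omega_{t+1}-\omega_t=(\xi_k+G_{k-1}-G_k)(z_t,s_t,a_t).$$
All terms are bounded and vanish at rank $0$, which is reached in finite expected time. With $g_k=\Sigma_\pi[G_k]\ge0$, summing over $t$ gives
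$$\mathbb E_\pi F_k-\mathbb E\,\omega_0=\Sigma_\pi[\xi_k]+g_{k-1}-g_k.\tag{10}$$
Summing (10) over $k$ proves (5).

*Variance.* Assume (6). Put $Y_k=\lambda_k\Sigma_\pi[\mathsf V_k]+\theta$ and $Y=\sum_kY_k$. We have
$$\mathbb E_t\omega_{t+1}^2-\omega_t^2=\mathsf V_k+2\omega_t\eta_t+\eta_t^2\ge\mathsf V_k-2\sigma_k|\eta_t|.$$
Summing over $t$ and using (6),
$$\Sigma_\pi[\mathsf V_k]\le\sigma_k^2+2\sigma_k(Y_k+g_{k-1}+g_k).\tag{11}$$
Next, (10) gives $g_{k-1}\le g_k+2\sigma_k+Y_k$. Iterating up to level $\ell$ shows that both $g_{k-1}$ and $g_k$ are at most $g_\ell+4\sigma_k+Y$. Insert this in (11) and use $\lambda_k=\theta/\sigma_k^2$:
$$Y_k\le18\theta+\frac{2\theta}{\sigma_k}(3Y+2g_\ell).$$
Since $\sum_k1/\sigma_k\le4/\varepsilon$, summing over $k$ gives
$$Y\le18\cdot10^{-6}\varepsilon+8\cdot10^{-6}(3Y+2g_\ell).$$
Rearranging yields (7) and completes the proof of Proposition 3.3. ∎

## D Proof of the Simulator Bound

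### D.1 Concentration

**Lemma D.1.** *Let $\hat T$ be the empirical kernel of $n$ independent samples per pair. Let $\sigma>0$ and $0<\lambda\le1/(2\sigma)$. For $\|v\|\le\sigma$, put*
$$\operatorname{err}_{sa}(v)=\big[\,|(\hat T-T)_{sa}v|-\lambda\operatorname{Var}_{sa}(v)\big]_+.$$

*(a) For fixed $v$, $\mathbb E\exp(\lambda n\operatorname{err}_{sa}(v))\le3$.*

*(b) $\mathbb E\exp(\lambda n\sup_{\|v\|\le\sigma}\operatorname{err}_{sa}(v))\le14n^S$.*

*(c) Fix $\bar\gamma\in[0,1)$ and a function $c$ with $|\max_ac(s,a)|\le(1-\bar\gamma)\sigma$ for all $s$. Let $\hat v$ solve $\hat v(s)=\max_a\{c(s,a)+\bar\gamma\hat T_{sa}\hat v\}$. Then $\mathbb E\exp(\lambda n\max_{s,a}\operatorname{err}_{sa}(\hat v))\le14Nn$.*

*Proof.* (a) Each centered sample $x=\pm\lambda(v(s')-T_{sa}v)$ has $|x|\le1$, so $\mathbb Ee^x\le\exp(\lambda^2\operatorname{Var}_{sa}(v))$. Multiply over the samples. The two signs contribute $2$, and the positive part adds $1$.

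For the other parts, suppose that $v$ and $v'$ lie in the ball and $\|v-v'\|\le\sigma/n$. Their variances then differ by at most $2\sigma^2/n$, so
$$\lambda n|\operatorname{err}_{sa}(v)-\operatorname{err}_{sa}(v')|\le2\lambda\sigma+2\lambda^2\sigma^2\le3/2.\tag{12}$$
Let $\mathcal U$ be a $\sigma/n$-net of $[-\sigma,\sigma]$ with $n$ points, and note that $3e^{3/2}<14$.

(b) Sum (a) over $v\in\mathcal U^S$ and apply (12).

(c) For a state $s$ and $u\in[-\sigma,\sigma]$, let $v^{s,u}$ solve the same equations at all states other than $s$, with $v^{s,u}(s)=u$. This vector does not depend on the samples drawn at $s$. By contraction, $\|v^{s,u}\|\le\sigma$ and $\|v^{s,u}-v^{s,u'}\|\le|u-u'|$. By uniqueness, $\hat v=v^{s,\hat v(s)}$. So $\hat v$ is within $\sigma/n$ of $v^{s,u}$ for some $u\in\mathcal U$. Apply (a) to each $v^{s,u}$, conditionally on the samples at other states. Then sum over $(s,a,u)$ and apply (12). ∎

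### D.2 Proof of Theorem 3.4

For a level-$k$ memory $z$ of rank $j\ge1$, let
$$e_k(z)=\max_{s,a}\operatorname{err}_{sa}(W_k(z,\cdot)),$$
computed with the kernel $\hat T^{k,j}$ and with $(\lambda,\sigma)=(\lambda_k,\sigma_k)$. Put $e_k=0$ at rank $0$. By the law of total variance,
$$|\xi_k(z_t,s_t,a_t)|\le\lambda_k\mathsf V_k(z_t,s_t,a_t)+\mathbb E_t\,e_k(z_{t+1}).$$

Call the sequence of distinct memories visited in a run its *chain*. Once entered, a memory of rank $j\ge1$ is occupied for $h_j$ steps on average, and it is never entered again. Therefore (6) holds for every policy if every possible chain $\mathcal Z$ satisfies
$$\sum_{z\in\mathcal Z,\ j(z)\ge1}h_{j(z)}\,e_k(z)\le\theta.\tag{13}$$
We show that with probability at least $1-\delta$ this holds for all chains, levels and weights.

*Case $\Gamma>S$.* Lemma D.1(b), Markov's inequality and a union bound over $(s,a,k)$ give $e_k(z)\le\widetilde O(S)/(\theta BH)$ for all $k$, $z$ and $w$. By (3), some $B=\widetilde O(S/\theta^2)$ ensures (13).

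*Case $\Gamma\le S$.* A level-$k$ chain has at most $2\bar m_k$ moves. It is determined by the final list, if there is one, and by each clock's stored pair and the move at which that clock rang. So there are at most $(2\bar m_kN)^{2\bar m_k}$ chains.

Fix a chain and a tuple $(F_0,\dots,F_k)$. Order the batches by level, and within a level by increasing rank. For $z$ of rank $j$, the function $c$ in (8) depends only on batches preceding $(k,j)$, and it satisfies (9). Lemma D.1(c) therefore applies conditionally on those batches. Also, $e_k(z)$ does not depend on later batches.

The ranks along a chain are distinct. Integrating out the batches from the highest rank down gives
$$\mathbb E\exp\Big(\lambda_kB\sum_{z\in\mathcal Z,\ j(z)\ge1}h_{j(z)}e_k(z)\Big)\le\big(14N\lceil BH\rceil\big)^{2\bar m_k}.$$
Now apply Markov's inequality with a union bound over chains, tuples and levels. The union bound is paid once per chain, and not once per rank. Using $\bar m_k\le4^k\bar m_0$ and Claim 3 of Proposition 3.2, the left side of (13) is at most
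$$\frac{4^k\,\widetilde O(\Gamma)\log(eB)}{\lambda_kB}=\frac{\widetilde O(\Gamma)\log(eB)}{\theta B}.$$
Since $\Gamma\le S\le N$, some $B=\widetilde O(\Gamma/\theta^2)$ makes this at most $\theta$.

*Conclusion.* In both cases, (3) shows that the number of queries is $\widetilde O(NH\kappa/\varepsilon^2)$. By (5), (6) and (7), every policy satisfies
$$\big|\mathbb E_\pi F-\hat V+\Sigma_\pi[G_\ell]\big|\le10^{-4}\big(\varepsilon+\Sigma_\pi[G_\ell]\big).$$
Thus $\mathbb E_\pi F\le\hat V+\varepsilon$ for every $\pi$. The policy $\pi_w$ has $\Sigma_{\pi_w}[G_\ell]=0$, so $\mathbb E_{\pi_w}F\ge\hat V-\varepsilon$. Claim 2 of Proposition 3.2 gives $\operatorname{gap}_w(\pi_w)\le2\varepsilon+8\varepsilon$. ∎

## E Proof of the Regret Bound

### E.1 Setup

For each $w$, solve (4) with the *true* kernel, so that $\xi_k=0$. Put
$$V=\sum_kW_k,\qquad G=G_\ell,\qquad\Psi=\sum_k\lambda_k\mathsf V_k.$$
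Attach clocks to the trajectory for the analysis, and use the subscript $t$ for values along it. Then $|V|\le2$ and $V_t=\mathbb E_tV_{t+1}+G_t$. Condition (6) holds trivially. Propositions 3.2 and 3.3 therefore give, for every policy,
$$\operatorname{gap}_w(\pi)\le\Sigma_\pi[G]+8\varepsilon,\qquad\Sigma_\pi[\Psi]\le10^{-4}(\varepsilon+\Sigma_\pi[G]).\tag{14}$$

The successive next states observed at a pair can be regarded as an i.i.d. sequence drawn in advance. Let $\hat T$ denote the empirical law of its first $\nu$ terms. We claim that for some $1\le\beta=\widetilde O(\kappa/\varepsilon+S)$, the following hold with probability at least $1-\delta/2$, for all pairs, all $1\le\nu\le Pt_*$, all $w$ and all $z$:
$$|(\hat T-T)_{sa}v|\le\tfrac1{20}\operatorname{Var}_{sa}(v)+\frac{\beta}{2\nu}\qquad\text{whenever }\|v\|\le4,\tag{15}$$
$$|(\hat T-T)_{sa}V(z,\cdot)|\le\sum_k\lambda_k\operatorname{Var}_{sa}(W_k(z,\cdot))+\frac{\beta}{2\nu}.\tag{16}$$

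Inequality (15) follows from Lemma D.1(b). For (16) there are two cases.

- If $\Gamma\le S$, apply Lemma D.1(a) to each $W_k(z,\cdot)$. There are at most $(N+1)^{2\bar m_k}$ memories, so these functions range over a fixed set of size $\exp(4^k\widetilde O(\Gamma))$. Each level contributes an additive term $4^k\widetilde O(\Gamma)/(\lambda_k\nu)=\widetilde O(\Gamma)/(\theta\nu)$.
- If $\Gamma>S$, apply Lemma D.1(b) to $V(z,\cdot)$ with $\sigma=2$ and $\lambda=\theta/2$. By Cauchy–Schwarz, $\operatorname{Var}_{sa}(V)\le\frac43\sum_k4^k\operatorname{Var}_{sa}(W_k)$, which gives (16).

Now fix an episode. Condition on the earlier episodes, and assume that its empirical kernel satisfies (15) and (16). Put
$$U_t=U(y_t),\qquad X_t=U_t-V_t\in[-4,4],\qquad b_t=\beta/\nu(s_t,a_t).$$
Split $U$ as $(U-V)+V$, apply (15) and (16) for each value of the next memory, and average. By the law of total variance, under any policy,
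$$\big|\hat T_{s_ta_t}U(y_t,a_t,\cdot)-\mathbb E_tU_{t+1}\big|\le\tfrac1{20}\operatorname{Var}_t(X_{t+1})+\Psi_t+b_t.\tag{17}$$

There are fewer than $t_*$ clocks. By (2), the memory is final at time $t_*$ with probability at least $1-\varepsilon$, and in that case $V_{t_*}=F$. Together with (2) and Proposition 3.2, this gives, under any policy,
$$\mathbb E|X_{t_*}|=O(\varepsilon).\tag{18}$$

Finally, every random variable with $|X|\le4$ satisfies
$$\log\mathbb Ee^{X}\ge\mathbb EX+\tfrac1{20}\operatorname{Var}(X).\tag{19}$$
To see this, apply $e^x\ge1+x+x^2/10$, valid for $x\ge-8$, to $X-\mathbb EX$. Then use $\log(1+x)\ge x/2$ on $[0,1.6]$.

### E.2 Approximate optimism

Run a policy that always plays an action with $G=0$. Stop at the first time $\tau$ with $U_\tau=2$, or at $t_*$ if there is none. For $t<\tau$, the definition of $U$ gives $U_t\ge b_t+\hat T_{s_ta_t}U(y_t,a_t,\cdot)$. By (17) and (19),
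$$-X_t\le\log\mathbb E_te^{-X_{t+1}}+\Psi_t,\qquad\text{hence}\qquad\mathbb E_te^{-X_{t+1}}\ge e^{-X_t}-e^4\Psi_t.$$
If $\tau<t_*$, then $X_\tau\ge0$. Summing over $t<\tau$ and using (14) and (18) gives $\mathbb Ee^{-X_0}\le1+O(\varepsilon)$. Since $e^x+e^{-x}\ge2$,
$$\mathbb Ee^{X_0}\ge1-O(\varepsilon).\tag{20}$$
The law of $X_0$ does not depend on the policy.

### E.3 The gap in one episode

Now run the learner's policy $\pi_p$, and put $g=\Sigma_{\pi_p}[G]$. Let $\tau$ be the first $t<t_*$ at which $(s_t,a_t)$ has already been played $\nu(s_t,a_t)$ times in the current episode. This includes the case $\nu=0$. If there is no such time, put $\tau=t_*$. Let $\alpha=\Pr(\tau<t_*)$.

For $t<\tau$, the greedy choice gives $U_t\le b_t+\hat T_{s_ta_t}U(y_t,a_t,\cdot)$. By (17) and (19),
$$X_t+G_t-\Psi_t-2b_t\le\log\mathbb E_te^{X_{t+1}}.$$
Using $e^x\ge1+x$, we obtain
$$\mathbb E_te^{X_{t+1}}\ge e^{X_t}+e^{-4}G_t-e^4(\Psi_t+2b_t).$$
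Sum over $t<\tau$. By (18), $\mathbb Ee^{X_\tau}\le1+O(\varepsilon+\alpha)$. Together with (20), this gives
$$\mathbb E\sum_{t<\tau}G_t\le O\Big(\varepsilon+\alpha+\mathbb E\sum_{t<\tau}b_t\Big)+e^8\,\Sigma_{\pi_p}[\Psi].$$
The remaining gaps satisfy $\mathbb E\sum_{t\ge\tau}G_t=\mathbb E[V_\tau-F]\le4(\alpha+\varepsilon)$. By (14), $e^8\Sigma_{\pi_p}[\Psi]\le(\varepsilon+g)/2$. Add the two parts of $g$, absorb $g/2$, and use (14) again:
$$\operatorname{gap}_{w_p}(\pi_p)=O\big(\varepsilon+\beta\,\mathbb E[L_p\mid\text{past}]\big),\qquad L_p=\mathbf 1\{\tau<t_*\}+\sum_{t<\tau}\frac1{\nu(s_t,a_t)}.\tag{21}$$

### E.4 Summation over episodes

If $\tau<t_*$, some count grows from $\nu$ to at least $2\nu+1$. This happens in at most $N\log_2(Pt_*+1)$ episodes.

Consider a pair whose count grows from $\nu\ge1$ to $\nu'$ in an episode. It contributes at most $\min\{1,(\nu'-\nu)/\nu\}\le\log_2(\nu'/\nu)$ to the sum in $L_p$. Hence, on every run,
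$$L_p\le N+1,\qquad\sum_pL_p\le2N\log_2(Pt_*+1).$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, the partial products of $\exp\big((\tfrac12\mathbb E[L_p\mid\text{past}]-L_p)/(N+1)\big)$ form a supermartingale. So with probability at least $1-\delta/2$,
$$\sum_p\mathbb E[L_p\mid\text{past}]\le2\sum_pL_p+2(N+1)\log(2/\delta)=\widetilde O(N).$$
Summing (21) proves the first bound of Theorem 3.5. The second follows from the stated choice of $\varepsilon$ and from $\kappa\le S$. ∎

## F Proof for the Constrained Problem

We find an $O(\varepsilon)$-solution. Rescaling $\varepsilon$ then proves Theorem 3.6.

*Testing a target $x\in[-1,1]$.* Put $C^{(i)}=x$ for $i\le I$, and run $P$ episodes. In episode $p$, obtain $\pi_p$ from Algorithm 1 or Algorithm 2 with weight $w_p$. Run it for $t_*$ steps and record
$$Y_{p,i}=\phi_i(\bar R)-C^{(i)}\in[-2,2].$$
Choose $w_{p,i}\propto\exp(-\eta\sum_{p'<p}Y_{p',i})$ with $\eta=\sqrt{\log(eM)/P}$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives
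$$\frac1P\sum_p\langle w_p,Y_p\rangle\le\min_i\frac1P\sum_pY_{p,i}+3\sqrt{\log(eM)/P}.\tag{22}$$

With a simulator, take $P=\widetilde O(N/\varepsilon^2)$. Online, take $P=\widetilde O(N\kappa/\varepsilon^2+SN/\varepsilon)$. Recall that $\log M\le N$. With sufficiently large logarithmic factors in $P$, the last term of (22) is at most $\varepsilon$, and the following hold except with probability $\delta/(\ell+2)$:

- The average of $\operatorname{gap}_{w_p}(\pi_p)$ is $O(\varepsilon)$. This is Theorem 3.4 or Theorem 3.5.
- Each of the $M+1$ averages in (22) changes by $O(\varepsilon)$ when $Y_{p,i}$ is replaced by $J_i(\pi_p)-C^{(i)}$. This follows from Azuma's inequality and (2).

Suppose that $x\le\mathrm{OPT}$. Then $\sup_\pi\sum_iw_i(J_i(\pi)-C^{(i)})\ge0$ for every $w$. The two facts above and (22) give $\min_i\frac1P\sum_pY_{p,i}\ge-C_1\varepsilon$ for an absolute constant $C_1$. We *accept* $x$ exactly when this inequality holds.

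Thus every $x\le\mathrm{OPT}$ is accepted. Conversely, suppose that $x$ is accepted. The policy that draws $p$ uniformly and then follows $\pi_p$ has $J_i\ge C^{(i)}-O(\varepsilon)$ for all $i$.

*Bisection.* Test $x=-1$, which is accepted. Then bisect $[-1,1]$ for $\ell+1$ rounds, with fresh data for each test. The lower endpoint is always an accepted target, and the upper endpoint is always at least OPT. At the end they differ by at most $\varepsilon$. The policy attached to the lower endpoint is an $O(\varepsilon)$-solution. ∎

## G Proof of the Lower Bound

In the hard instance, nature names a state-action pair. The agent then writes down a prediction about that pair's rare transitions, and finally plays the pair. The minimum over objectives holds the agent to what it wrote.

### G.1 Construction

Let $d=\lfloor\kappa/1000\rfloor$. Choose powers of two $S'\in(S/8,S/4]$ and $A'\in(|\mathcal A|/2,|\mathcal A|]$, and put $b=\log_2(S'A')$. Set $\rho=24\varepsilon$ and $\alpha=600\rho$. For suitable constants in the theorem,
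$$1\le b\le d,\qquad\alpha\le1/2,\qquad\rho\le\frac{7}{256b},\qquad\gamma\ge1/2.$$

Fix a map $\operatorname{Enc}:\{\pm1\}^d\to\{\pm1\}^{8d}$ whose values are at pairwise Hamming distance at least $2d$. It exists by greedy selection, since by Hoeffding's inequality a ball of radius $2d$ covers at most a fraction $e^{-d}$ of the cube. Let $\operatorname{Dec}$ decode to a nearest codeword.

The MDP has three stages and starts at the first entry state.

1. **Bits.** For each $i=1,\dots,b+8d$ there is an entry state and two bit states $(i,\pm1)$. For $i\le b$, the entry state leads to a uniformly random bit state. For $i>b$, the action chooses the bit. At a bit state, one action stays and all others move to the next entry state, or to the next stage.
2. **Arms.** The agent descends a binary tree to one of $S'$ leaves. An *arm* is a leaf together with one of the first $A'$ actions. Arms are indexed by $o\in\{\pm1\}^b$.
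3. **Outcomes.** At a leaf, every action stays with probability $\gamma$. Otherwise it exits to an absorbing state $(j,\varsigma)\in[d]\times\{\pm1\}$. Given an exit from arm $o$, that state has probability $(1+\alpha\varsigma\chi_{o,j})/(2d)$. Exits under the remaining actions are uniform.

Only the vectors $\chi_o\in\{\pm1\}^d$ are unknown.

There is one objective for each $u=(o,v)\in\{\pm1\}^b\times\{\pm1\}^{8d}$. Its reward is

- $1$ at a bit state that disagrees with $u$;
- $-\rho$ at every leaf-action pair other than arm $o$;
- $\varsigma\operatorname{Dec}(v)_j/600$ at outcome $(j,\varsigma)$;
- $0$ elsewhere.

This uses at most $29d+S/2\le S$ states and $2^{9d}\le K$ objectives. Pad with unreachable states and repeated objectives. Put
$$v_*=\frac{\rho\gamma}{1+\gamma}=\rho\sum_{i\ge0}(1-\gamma)\gamma^{2i+1}\ge8\varepsilon.$$

### G.2 The optimal value is at least $7v_*/8$

Consider the following policy. It spends $\lceil H/(32b)\rceil$ steps at each of the first $b$ bit states, which spell out some $o$. It writes $\operatorname{Enc}(\chi_o)$ in the remaining bits, spending $\lceil H/(256d)\rceil$ steps at each. It then goes to arm $o$ and plays it until the exit.

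The arm is reached at a time $t_0\le H/16+3b+16d\le H/8$, so $\gamma^{t_0}\ge7/8$. Each of the first $b$ bits therefore has normalized discounted weight at least $7/(256b)$. Each later bit has weight at least $7/(2048d)$.

Compare any objective $(o',v)$ with $u=(o,\operatorname{Enc}(\chi_o))$.

- If $o'\ne o$, it gains at least $7/(256b)\ge\rho$ on the first $b$ bits, and loses at most $\rho$ at the leaf.
- If $\operatorname{Dec}(v)\ne\chi_o$, then $v$ disagrees with at least $d$ of the later bits. It gains at least $7/2048>1/300$ there, and loses at most $1/300$ at the outcome.

No other losses are possible. So the minimum is attained at $u$ on every run, and its expectation is $\gamma^{t_0}v_*\ge7v_*/8$.

### G.3 A good policy predicts $\chi$

Take any policy. Let $(o,v)$ be the bits of its run, and put $x=\operatorname{Dec}(v)$. If the run never leaves the first stage, complete the missing bits uniformly at random. In that case $R_{(o,v)}=0$. In all cases $\min_uR_u\le R_{(o,v)}$, and this objective earns nothing in the first stage.

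Attribute the outcome reward to the step at which the exit occurs. A play of arm $o'$ at time $t$ then contributes, in conditional expectation,
$$(1-\gamma)\gamma^t\rho\,\big(-\mathbf 1\{o'\ne o\}+\gamma\langle x,\chi_{o'}\rangle/d\big).$$
This is nonpositive for $o'\ne o$. The contribution of a leaf action that is not an arm is also nonpositive. The $i$-th step at the leaf, counting from $i=0$, occurs with probability at most $\gamma^i$ and at a time $t\ge i$. Therefore
$$\mathbb E_\pi[\min_uR_u]\le v_*\,\mathbb E_\pi\big[(\langle x,\chi_o\rangle/d)_+\big].$$

For an $\varepsilon$-optimal policy, the left side is at least $7v_*/8-\varepsilon\ge3v_*/4$. Since $y\ge2y_+-1$ on $[-1,1]$, such a policy has $\mathbb E_\pi\langle x,\chi_o\rangle/d\ge1/2$.

Now draw $\chi$ uniformly, run the learner, and execute its output once. A success probability of at least $3/4$ implies
$$\mathbb E\langle x,\chi_o\rangle/d\ge\tfrac34\cdot\tfrac12-\tfrac14=\tfrac18.\tag{23}$$

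### G.4 Information bound

The arm $o$ is uniform, and independent of $\chi$ and of the training data. The first stage does not involve $\chi$. So given $o$, the vector $x$ is a randomized function of the training data alone.

Flipping $\chi_{o,j}$ changes only the law of queries to arm $o$. The KL divergence per such query is
$$\frac{\alpha}{Hd}\log\frac{1+\alpha}{1-\alpha}\le\frac{3\alpha^2}{Hd}.$$
Let $\bar n_o$ be the expected number of queries to arm $o$, averaged over $\chi$. The chain rule for KL divergence, Pinsker's inequality and Jensen's inequality give
$$\mathbb E[x_j\chi_{o,j}\mid o]\le\sqrt{\frac{3\alpha^2\bar n_o}{2Hd}}.$$
Average over $j$ and $o$, and use $\sum_o\bar n_o\le n$. With (23), this gives
$$\frac18\le\sqrt{\frac{3\alpha^2n}{2Hd\,2^b}},\qquad\text{that is,}\qquad n\ge\frac{2^bHd}{96\alpha^2}.$$
Since $2^b\ge N/16$, $d\ge\kappa/2000$ and $\alpha=14400\,\varepsilon$, Theorem 3.7 follows. ∎

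## H Limitations and Future Work

First, the results concern samples, and we do not claim polynomial running time. For each weight, Algorithm 1 solves one scalar MDP of the form (8) per level and memory, which is $N^{O(\varepsilon^{-2}\log(D/\varepsilon))}$ such problems. Algorithm 2 plans over histories.

Second, the bounds match for a single criterion and for $\varepsilon\le c/\log N$. We have not shown that the additional factor $\log(eM)$ is necessary for (1). We also do not know whether the additive term $SN$ in the regret can be removed.

Third, the constraints hold for the returned policy, but not necessarily during training. The model is tabular, with known deterministic rewards. Safe exploration and function approximation for these criteria remain open.
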